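\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\JJ}{\mathcal{J}}
\DeclareMathOperator{\Polar}{Polar}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\bf\LARGE The Width Ceiling of Muon\\[4pt] and Why Row Normalization Helps}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Row normalization worsens the worst-case complexity of Muon, yet it improves language model pretraining, and the improvement comes from the tall MLP matrices. This paper proves a mechanism that produces such an improvement. We train all three matrices of a gated (bilinear) MLP with input dimension $n$ and $m$ neurons, and we derive the exact dynamics of the neuron norms as $m,n\to\infty$ when minibatch noise dominates the gradient. Muon has a \emph{phase transition at $m=2n$}. Below it, nearly equal neurons become equal. Above it, any continuous spread of initial scales, however narrow, is amplified until at most $2n$ neurons survive. Without momentum, this happens under every schedule that forgets the initialization. At small step sizes, it happens for every momentum parameter. NorMuon keeps all $m$ neurons. The difference determines the speed of learning. On a random quadratic teacher, the long-run reduction in test loss per step is, to leading order, at most $2$ units for Muon under every fixed schedule and more than $m/n-1$ units for NorMuon. Row normalization thus gives a speedup that grows linearly with the expansion factor.
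\end{abstract}

\section{Introduction}
Muon~\citep{Jordan} replaces the gradient momentum of each weight matrix by its polar factor and is now used to pretrain large language models (LLMs)~\citep{Liu}. NorMuon~\citep{Li} rescales the rows of this polar factor so that all neurons receive updates of about the same length. \citet{ZL} proved that the extra step multiplies the worst-case iteration complexity for an $m\times n$ matrix by $m$. In their LLM experiments NorMuon nevertheless beats Muon at every model size, and nearly all of the improvement comes from the MLP matrices, where $m=4n$. They left open which property of training accounts for this gain and whether a theory can capture it.

The leading explanation is due to \citet{Aurora}. The squared row norms of a polar factor are the leverage scores of the momentum, so a neuron with a small gradient receives a small update. They observed that this can become a feedback loop in which neurons die. A bound on one update, however, does not say whether the loop can start from nearly equal neurons, which shapes it affects, how many neurons it removes, or what it costs in loss. These questions concern the whole trajectory of a nonlinear network.

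We answer all four for a gated MLP in high dimension. A gated neuron is a product of three weight vectors. If each has squared norm $u$, then the gradient noise of each has variance proportional to $u^2$. The polar factor converts this variance into an update of squared length
\begin{equation}\label{eq:intro}
\ell(u)=\frac{u^2}{u^2+\lambda},\qquad\text{so that}\qquad\frac{d\log\ell}{d\log u}=2(1-\ell).
\end{equation}
Here $\lambda$ is common to all neurons and makes the leverage scores sum to $n$. A slightly larger neuron therefore grows at a larger \emph{relative} rate exactly when $\ell<\frac12$. At most $2n$ scores can reach $\frac12$, and we prove that all other neurons die. The row imbalance in the hard instance of \citet{ZL} belongs to the objective, and removing it discards information. The imbalance here is produced by Muon itself, and removing it restores the width of the network.

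\paragraph{Contributions.} We ask whether row normalization provably speeds up the training of a neural network. Our results are as follows.
\begin{enumerate}
\item We derive the exact limiting dynamics of the neuron norms under Muon and NorMuon, with momentum and weight decay, starting from the backpropagated minibatch gradient (Theorem~\ref{thm:limit}).
\item We prove that Muon keeps at most $2n$ neurons, that the constant $2$ is sharp, and that NorMuon keeps all $m$ (Theorems~\ref{thm:muon} and~\ref{thm:normuon}).
\item We compute the leading-order test loss on a random teacher. Without momentum, and for every fixed schedule of step sizes and weight decay, Muon asymptotically needs more than $(m/n-1)/2$ times as many steps and samples as NorMuon. At $m=4n$ the factor is at least $16/9$ (Theorem~\ref{thm:loss}).
\end{enumerate}

\paragraph{Related works.} The closest work is \citet{Aurora}, to which the link between leverage scores and neuron death is due. We add the dynamics, the threshold and the consequence for the loss. The strongest earlier guarantees in favor of row normalization that we know of concern linear classifiers. \citet{Kim} show that row-normalized gradient methods, without orthogonalization, can have higher population accuracy than Muon. \citet{Braun} study row normalization after the polar step with full gradients and show that it helps or hurts according to the alignment of the signal with anisotropic noise. They list stochastic gradients, momentum and nonlinear networks as open. Our setting has all three, and our data are isotropic. \citet{Deng} and \citet{Xu} give convergence and width-scaling results for row normalization as a replacement for the polar step. Appendix~\ref{app:related} credits the sources of our techniques.

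\section{Preliminaries and Technical Background}
We describe the network and the two optimizers, and then state our assumptions.

\subsection{Gated MLPs and matrix optimizers}
The parameters are $\Theta=(A,W,V)$, three matrices in $\br^{m\times n}$ with rows $a_i,w_i,v_i$. The network is
\[
f_\Theta(x)=\sum_{i=1}^m a_i\,h_i(x),\qquad h_i(x)=\ip{w_i}{x}\ip{v_i}{x},\qquad x\in\br^n.
\]
This is the bilinear member of the family of gated linear units~\citep{Shazeer}. We write $J_\Theta(x)$ for the derivative of $f_\Theta(x)$ in $\Theta$, $[X]_i$ for row $i$ of $X$, and $|\cdot|$ for the Euclidean norm. The matrix $\Polar(M)$ is obtained by replacing the nonzero singular values of $M$ by $1$.

Each $X\in\{A,W,V\}$ is updated separately from its block of the stochastic gradient $G_t$:
\begin{equation}\label{eq:alg}
M_t=\beta_1M_{t-1}+G_t,\qquad O_t=\Polar(M_t),\qquad X_{t+1}=c_tX_t-\eta_tD_t.
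\end{equation}
Here $M_{-1}=0$, $\eta_t\ge0$ is the step size, and $c_t\in(0,1]$ is the weight decay factor. Muon uses $D_t=O_t$. NorMuon starts from $\nu_{-1}=0$ and uses
\begin{equation}\label{eq:normuon}
\nu_{t,i}=\beta_2\nu_{t-1,i}+(1-\beta_2)|[O_t]_i|^2,\qquad[\overline O_t]_i=\frac{[O_t]_i}{\sqrt{\max\{\nu_{t,i},\alpha\}}},\qquad D_t=\frac{\|O_t\|_F}{\|\overline O_t\|_F}\,\overline O_t,
\end{equation}
with $D_t=0$ if $O_t=0$. Up to the units of $\alpha$, this is the normalization in the LLM experiments of \citet{ZL}. Both methods take steps of the same Frobenius norm. For $\alpha\in(0,1]$, both satisfy $\|D_t\|_\op\le\alpha^{-1/2}$, because $\nu_{t,i}\le1$.

\subsection{Assumptions and basic properties}
We let $n\to\infty$ with $m/n\to\rho\in(1,\infty)$. The numbers $\beta_1,\beta_2,\alpha,c_t,\eta_t$ do not depend on $n$.

\begin{assumption}\label{ass:init}
The rows of $A_0,W_0,V_0$ are independent, and row $i$ of each is uniform on the sphere of radius $\sqrt{b_i}$. The numbers $b_i$ lie in $I=[b_-,b_+]$, where $0<b_-<b_+$. Their empirical distribution converges to a law $\mu$ that has no atoms and has support $I$.
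\end{assumption}

The ratio $K=b_+/b_-$ can be arbitrarily close to $1$. We write $\mu(\varphi)=\int\varphi\,d\mu$, and we set $K_0=\frac{1+\beta_1}{1-\beta_1}$ and $K_1=\max\{K,K_0\}$. Throughout, the stabilizer satisfies $0<\alpha\le\frac{1-\beta_2}{4\rho K_1^2}$.

\begin{assumption}\label{ass:noise}
Step $t$ draws independent standard Gaussian vectors $x_{t,j},\xi_{t,j}\in\br^n$ for $j\le B$, independently of the past, where $B/n\to\infty$. Up to a positive factor that does not depend on $t$,
\[
G_t=-N_t(\Theta_t)+E_t,\qquad N_t(\Theta)=\frac1{\sqrt{nB}}\sum_{j=1}^BJ_\Theta(x_{t,j})^\top\xi_{t,j},
\]
where $\|E_t\|_F/\sqrt n\to0$ in probability for each fixed $t$.
\end{assumption}

The term $N_t$ backpropagates the noise $\xi_{t,j}$ at the output of the MLP, and its Frobenius norm has order $\sqrt n$. The remainder $E_t$ contains the signal and is otherwise arbitrary. Thus the assumption says that noise dominates a single minibatch. Since our limits hold along every such sequence, they hold to any given accuracy and horizon when $\|E_t\|_F/\sqrt n$ is a small enough constant.

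The assumption also covers SwiGLU and GeGLU with small gate inputs. Let $\phi(0)=0$, $\phi'(0)\neq0$ and $\phi''$ be bounded, and use the gate $\phi_\varepsilon(z)=\phi(\varepsilon z)/(\varepsilon\phi'(0))$. Then $|\phi_\varepsilon(z)-z|\le C\varepsilon z^2$ and $|\phi_\varepsilon'(z)-1|\le C\varepsilon|z|$. The backpropagated noise changes by $O_P(\varepsilon\sqrt n)$, which is part of $E_t$ when $\varepsilon\to0$.

We study two families of hyperparameters.
\begin{itemize}
\item[(S)] \emph{Arbitrary schedules.} Here $\beta_1=\beta_2=0$, and $(c_t,\eta_t)_{t\ge0}$ is any deterministic sequence. Put
\[
z_0=\rho\int b\,d\mu(b),\qquad z_{t+1}=c_t^2z_t+\eta_t^2,\qquad\gamma_t=\eta_t^2/z_{t+1}\in[0,1).
\]
In the limit, $\gamma_t$ is the share of $\|X_{t+1}\|_F^2$ supplied by step $t$. The condition $\sum_t\gamma_t=\infty$ says that the share of the initialization vanishes. It holds for every constant positive step size, with or without weight decay.
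\item[(M)] \emph{Arbitrary momentum.} Here $\beta_1,\beta_2\in[0,1)$ are arbitrary, and the step size and weight decay are constant. We choose units in which $c_t^2=1-\gamma$ and $\eta_t^2=\gamma$, run for $T=\lfloor\tau/\gamma\rfloor$ steps, and let $\gamma\to0$ after $n\to\infty$.
\end{itemize}

\section{Main Results}
We first determine which neurons survive and then compare test losses. Assumptions~\ref{ass:init} and~\ref{ass:noise} are in force. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{The width ceiling}
\begin{theorem}\label{thm:limit}
For each optimizer and all hyperparameters, there are deterministic continuous functions $u_t:I\to(0,\infty)$, given by Eq.~\eqref{eq:se}, such that for every fixed $t$ and $X\in\{A,W,V\}$,
\[
\frac1m\sum_{i=1}^m\Big|\,|[X_t]_i|^2-u_t(b_i)\Big|\to0\quad\text{in probability}.
\]
Let $q_t=u_t/\mu(u_t)$. For Muon in case (S),
\begin{equation}\label{eq:muon-rec}
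q_{t+1}=(1-\gamma_t)q_t+\gamma_t\,\rho\,\frac{q_t^2}{q_t^2+\lambda_t},\qquad\text{where $\lambda_t>0$ solves}\quad\rho\,\mu\Big(\frac{q_t^2}{q_t^2+\lambda_t}\Big)=1.
\end{equation}
\end{theorem}

The value $q_t(b)$ is the size of a neuron that started at $b$, relative to the average neuron. For $\rho>2$, define $b_\star$ by $\rho\,\mu([b_\star,b_+])=2$. Then $(2+o(1))n$ neurons start above $b_\star$.

\begin{theorem}\label{thm:muon}
Run Muon with $\rho>2$, and let $b_-\le b<b'<b_\star$.
\begin{enumerate}
\item[(a)] In case (S) with $\sum_t\gamma_t=\infty$, we have $q_t(b)\to0$.
\item[(b)] In case (M), put $\delta=1-\frac{2}{\rho\mu([b',b_+])}>0$. For every $\tau>0$,
\[
\limsup_{\gamma\to0}\,q_T(b)\le\frac{\max\{b_+,K_0\}}{\min\{b_-,1/\rho\}}\cdot\frac{b}{b'-b}\,e^{-\delta\tau}.
\]
\end{enumerate}
The constant $2$ is sharp: if $\rho<2$ and $K^2<1/(\rho-1)$, then $q_t\to1$ uniformly on $I$ in case (S) with $\sum_t\gamma_t=\infty$.
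\end{theorem}

The $2n$ neurons that start largest thus end up carrying all of the weight, however wide the layer is. By part (b), the time $\tau$ that this takes depends only logarithmically on the initial gap.

\begin{theorem}\label{thm:normuon}
Run NorMuon with any $\rho>1$.
\begin{enumerate}
\item[(a)] In case (S), we have $q_t-1=(q_0-1)\prod_{s<t}(1-\gamma_s)$.
\item[(b)] In case (M), let $K(\tau)=\limsup_{\gamma\to0}\,(\max_Iq_T/\min_Iq_T)$. Then $K(\tau)\le K_1$ for all $\tau$. If $K^2<\rho-1$, then $K(\tau)\to1$ exponentially fast.
\end{enumerate}
\end{theorem}

\subsection{Test loss}
Let $Q^\star_1,\dots,Q^\star_n$ be $n\times n$ matrices with independent standard Gaussian entries, independent of $\Theta_0$. The labels are
\[
y=f^\star(x)+\xi,\qquad f^\star(x)_k=\kappa\ip{Q^\star_k}{xx^\top-I_n},
\]
where $\kappa>0$ and $x,\xi$ are standard Gaussian. We train on fresh minibatches with the loss $\frac12|\theta f_\Theta(x)-y|^2$, where $\theta>0$ is an output multiplier. So that the scale of the weights favors neither method, we measure the reduction in test loss after the best rescaling of the output:
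\[
\mathrm{Gain}_T=\max_{s\in\br}\ \EE\big[\,|y|^2-|y-sf_{\Theta_T}(x)|^2\,\big].
\]
The expectation is over the teacher, the training run and a new test pair.

\begin{theorem}\label{thm:loss}
Suppose that $B\ge n^2$, $\kappa^2B\to0$ and $\theta^2B\to0$. Then Assumption~\ref{ass:noise} holds automatically. For each optimizer, all hyperparameters and every $T$, the following limit exists and satisfies
\begin{equation}\label{eq:width-bound}
\GG_T:=\lim_{n\to\infty}\frac{\mathrm{Gain}_T}{12\kappa^4Bn^2}\le T\,\WW_T,\qquad\text{where}\quad\WW_T:=\rho\,\frac{\mu(q_T^{3/2})^2}{\mu(q_T^3)}\le\rho.
\end{equation}
Moreover, the following statements hold for $\rho>2$.
\begin{enumerate}
\item[(a)] Muon satisfies $\limsup_{T\to\infty}\GG_T/T\le2$ for every schedule in case (S). It satisfies $\limsup_{\tau\to\infty}\limsup_{\gamma\to0}\GG_T/T\le2$ in case (M).
\item[(b)] In case (S), Muon satisfies $\GG_T/T\le\frac12(2+\iota)^2$ for every schedule and every $T\geq1$, where $\iota=\rho\int_{b<b_\star}(b/b_\star)^{3/2}d\mu(b)$.
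\item[(c)] In case (S), NorMuon with $c_t=1$ and $\eta_t^2=z_0\big((t+2)^{1/3}-(t+1)^{1/3}\big)$ satisfies
\[
\lim_{T\to\infty}\frac{\GG_T}T\ \ge\ \rho-\frac{\rho}{(2\sqrt\rho-1)^2}\ >\ \rho-1.
\]
\end{enumerate}
\end{theorem}

We call $n\WW_T$ the effective width. It equals the number of surviving neurons when the survivors have equal norms. By Eq.~\eqref{eq:width-bound}, the effective width bounds the progress per step, and NorMuon comes within an additive constant of the largest possible rate $\rho$. Muon does no better than the bound for a network of width $2n$. At $\rho=4$, the two rates are at least $32/9$ and at most $2$.

Part (a) concerns a schedule that is fixed before the horizon grows. When the initial spread is narrow, a schedule tuned to a known horizon may stop before the neurons die. Part (b) covers such schedules too. The number $\iota$ is arbitrarily small when the initial scales are sufficiently unequal, and then no tuning of the schedule closes the gap.

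\paragraph{Scope.} All statements take $n\to\infty$ first. They require some spread in the initial scales, since exactly equal scales sit at an equilibrium of Eq.~\eqref{eq:muon-rec}. The teacher has order $n^3$ coefficients and the network has $3mn$ parameters. Both optimizers explain a vanishing fraction of the label variance, and Theorem~\ref{thm:loss} compares the leading terms.

\subsection{Proof sketches}
\paragraph{Limiting dynamics.} Given the inputs, $N_t$ is a Gaussian vector in dimension $3mn$. The main correlation between two neurons is a product of two small inner products. This lets us couple $N_t$, in Frobenius norm, to three independent Gaussian matrices whose $i$-th rows have length about $u_t(b_i)$. A resolvent calculation then gives the inner products between rows of the polar factors at any two times.

\paragraph{Width ceiling.} The recursion preserves the order of the neurons, and the leverage scores sum to $n$. Hence every neuron below rank $2n$ has $\ell<\frac12$ at all times, whatever $\lambda_t$ does. Take two such neurons. By Eq.~\eqref{eq:intro}, the smaller one falls further behind whenever the larger one is updated. Either the larger one dies, or their ratio tends to zero. Momentum adds the correlations between successive polar factors to the growth of a neuron. We use the FKG inequality to show that these terms favor large neurons at least as strongly as $\ell$ does.

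\paragraph{Test loss.} Gaussian conditioning turns the correlation with the teacher into the correlation with the training noise, which the limiting dynamics determine. Bessel's inequality bounds the contribution of each neuron by $\sqrt{Tu_T^3/3}$, and this gives Eq.~\eqref{eq:width-bound}. The schedule in part (c) makes $u_t^3$ grow linearly, which is the equality case of the underlying Cauchy--Schwarz inequality.

\section{Comparison with Published Experiments}
We ran no new experiments, but the results agree qualitatively with several published ones. \citet{ZL} find that row normalization matters for MLP matrices with $\rho=4$, and that the choice of $\beta_2$, including $\beta_2=0$, has little effect. \citet{Aurora} observe neuron death with SwiGLU and squared ReLU, both of which are cubic in the weights of a small neuron. They also find that the advantage of their row-balanced method grows with the expansion factor. These experiments lie outside our assumptions, so our constants need not carry over to them.

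The mechanism also suggests a heuristic reading of one ablation in \citet{ZL}, in which normalizing a single MLP matrix recovers most of the gain. If one of our three matrices has equal row norms, the noise variance of the other two is proportional to $u$ in place of $u^2$. The exponent in Eq.~\eqref{eq:intro} becomes $1-\ell<1$, and the feedback disappears.

\section{Conclusion}
We identified a setting in which row normalization provably accelerates neural network training: gated neurons, noisy gradients and an expansion factor well above two. In this setting Muon reduces the layer to at most $2n$ neurons, NorMuon uses all of them, and the speed of learning follows the effective width. Three extensions remain open. The first is to treat squared ReLU and SwiGLU at order-one gate inputs, where the noise of different neurons stays correlated. The second is to start from exactly equal scales, so that finite-size fluctuations must break the symmetry. The third is to follow the dynamics when the signal is as large as the noise.

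\appendix
\section{Further Related Works}\label{app:related}
\paragraph{Noise and neuron norms.} The view that a neuron's norm balances weight decay against nearly orthogonal updates is developed by \citet{Kosson}. \citet{Chen} show that state-dependent noise can attract SGD to subnetworks with vanishing neurons. The collapse studied here comes from competition for a fixed total leverage, which is why the number of survivors is tied to $n$.

\paragraph{Random matrices and Muon.} \citet{Paq} derive high-dimensional dynamics of spectral optimizers for linear regression, and \citet{Xie} studies Muon with momentum under Gaussian noise near an optimum. Our leave-one-out calculation follows \citet{SB}. The leverage formula that it yields is a form of the expression of \citet{Der} for random projections. Products of resolvents of correlated matrices were studied by \citet{Bun}.

\section{Missing Proofs}\label{app:proofs}
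Constants $C$ may depend on the horizon and the fixed parameters, but not on $n$. We use Gaussian concentration, the Hanson--Wright and Chevet inequalities, and the operator norm bound for matrices with independent subgaussian rows~\citep{Ver}. We also use the following fact~\citep{DS}: except with exponentially small probability, the singular values of an $m\times n$ matrix with independent $N(0,1/n)$ entries lie in any fixed neighborhood of $[\sqrt\rho-1,\sqrt\rho+1]$.

\subsection{Proof of Theorem~\ref{thm:limit}}
\begin{lemma}\label{lem:lip}
If all $n$ singular values of $\wt M\in\br^{m\times n}$ are at least $s>0$, then $\|\Polar(M)-\Polar(\wt M)\|_F\le\frac2s\|M-\wt M\|_F$ for every $M\in\br^{m\times n}$.
\end{lemma}
\begin{proof}
Let $\varphi(\sigma)=\min\{\sigma/s,1\}$ act on singular values, so that $\varphi(\wt M)=\Polar(\wt M)$. A Lipschitz function of a symmetric matrix has the same Lipschitz constant in Frobenius norm. Applying this to the odd extension of $\varphi$ and the symmetric dilations gives $\|\varphi(M)-\varphi(\wt M)\|_F\le\|M-\wt M\|_F/s$. Mirsky's inequality~\citep{Bhatia} gives
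\[
\|\Polar(M)-\varphi(M)\|_F^2\le s^{-2}\sum_j(\sigma_j(M)-\sigma_j(\wt M))^2\le s^{-2}\|M-\wt M\|_F^2.\qedhere
\]
\end{proof}

We next compute the polar factors of two correlated Gaussian matrices. Let $(p_i,p_i',y_i)$, $i\le m$, lie in a fixed compact subset of $\{p,p'>0,\ 0\le y\le\sqrt{pp'}\}$, and let their empirical law converge to $P$. Let $M,M'$ have independent centered Gaussian row pairs $(m_i,m_i')$ with covariance $\frac1n\left(\begin{smallmatrix}p_i&y_i\\y_i&p_i'\end{smallmatrix}\right)\otimes I_n$. For $\omega\ge0$, let $g=g(\omega)>0$ be the unique solution of
\begin{equation}\label{eq:g}
\omega^2g+\rho\int\frac{pg}{1+pg}\,dP=1.
\end{equation}
The function $g$ is decreasing, and $g(\omega)\le C/(1+\omega^2)$. Define $g'=g'(\omega')$ in the same way from $p'$. Put $L_p=\frac{pg}{1+pg}$ and $L'_{p'}=\frac{p'g'}{1+p'g'}$, and define
\begin{gather*}
\psi(\omega,\omega')=gg'\Big(1-\rho\int\frac{y^2}{pp'}L_p(\omega)L'_{p'}(\omega')\,dP\Big)^{-1},\\
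\Omega(p,p',y)=\frac4{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{y\,\psi\,d\omega\,d\omega'}{(1+pg)(1+p'g')},\qquad\chi(p,y)=\frac2\pi\int_0^\infty\frac{yg\,d\omega}{1+pg}.
\end{gather*}
The expression inverted in $\psi$ is bounded away from zero, since $\rho\int L_p\,dP\le1$ and $L'_{p'}$ is bounded away from $1$. By dominated convergence, $\Omega$ and $\chi$ are jointly continuous in their arguments and in $P$.

\begin{lemma}\label{lem:gauss}
Let $o_i,o_i'$ be the rows of $\Polar(M),\Polar(M')$, and let $R=(M^\top M+\omega^2I_n)^{-1}$ and $R'=(M'^\top M'+\omega'^2I_n)^{-1}$. Then $\frac1n\tr RR'\to\psi$ in probability. Uniformly in $i$,
\[
|o_i|^2=L_{p_i}(0)+o_P(1),\quad\ip{o_i}{o_i'}=\Omega(p_i,p_i',y_i)+o_P(1),\quad\ip{o_i}{m_i'}=\chi(p_i,y_i)+o_P(1).
\]
If $P$ is supported on $\{p=p'=y\}$, then $\Omega(p,p,p)=L_p(0)$ for every $p>0$. In general,
\begin{equation}\label{eq:corr}
0\le\Omega(p,p',y)\le\frac{y}{\sqrt{pp'}}\sqrt{L_p(0)L'_{p'}(0)}.
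\end{equation}
\end{lemma}
\begin{proof}
With probability tending to one, the singular values of $M$ and $M'$ lie in $[1/C,C]$, even after any one row is deleted. Let $R_i,R_i'$ be the resolvents with row $i$ deleted. Deletion changes the normalized traces $\hat g=\frac1n\tr R$ and $\hat\psi=\frac1n\tr RR'$ by $O(1/n)$. By the Hanson--Wright inequality, the quadratic forms below equal their conditional means up to $o_P(1)$, simultaneously for all $i$. We have
\[
Rm_i=\frac{R_im_i}{1+m_i^\top R_im_i},\qquad\omega^2R+\sum_iRm_im_i^\top=I_n.
\]
Taking the trace of the second identity shows that $\hat g$ solves Eq.~\eqref{eq:g} up to $o_P(1)$. Hence $\hat g\to g$ by strict monotonicity, and likewise $\frac1n\tr R'\to g'$. Up to $o_P(1)$, the Sherman--Morrison formula now gives $m_i^\top Rm_i=L_{p_i}$ and
\begin{gather*}
m_i^\top Rm_i'=\frac{y_ig}{1+p_ig},\qquad m_i^\top RR'm_i'=\frac{y_i\hat\psi}{(1+p_ig)(1+p_i'g')},\\
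m_i^\top R'Rm_i=\frac{\hat\psi}{1+p_ig}\Big(p_i-\frac{y_i^2g'}{1+p_i'g'}\Big).
\end{gather*}
Multiplying the second identity by $R'$ and taking the trace gives $\omega^2\hat\psi+\frac1n\sum_im_i^\top R'Rm_i=g'+o_P(1)$. Since $\omega^2+\rho\int\frac p{1+pg}dP=1/g$, it follows that $\hat\psi\to\psi$. The three row formulas follow from $|o_i|^2=m_i^\top R(0)m_i$ and $o_i=\frac2\pi\int_0^\infty Rm_i\,d\omega$. The bound $\|R\|_\op\le C/(1+\omega^2)$ justifies passing to the limit in the integrals.

Changing the variances of one row does not change $P$. Taking $M'=M$ therefore gives $\Omega(p,p,p)=L_p(0)$ for every $p>0$. Finally, put $F=\frac2\pi\int_0^\infty\frac{R\,d\omega}{1+pg}$, and define $F'$ similarly. Then $\frac yn\tr FF'\to\Omega(p,p',y)$, while the case $M'=M$ gives $\frac pn\tr F^2\to L_p(0)$. The Cauchy--Schwarz inequality gives Eq.~\eqref{eq:corr}.
\end{proof}

Since $\Polar$ ignores positive factors, $\Omega$ and $\chi$ are unchanged when $M$ is multiplied by a positive constant. The same holds for $\Omega$ and $M'$.

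\paragraph{The limiting recursion.} Set $u_0(b)=b$. Given $u_0,\dots,u_t$, define for $s\le t$
\[
\Gamma_{st}=\sum_{j=0}^s\beta_1^{s+t-2j}u_j^2,\qquad\Omega_{st}=\Omega(\Gamma_{ss},\Gamma_{tt},\Gamma_{st}),\qquad\ell_t=\Omega_{tt},
\]
where $P$ is the law of $(\Gamma_{ss},\Gamma_{tt},\Gamma_{st})$ under $\mu$. By Lemma~\ref{lem:gauss}, $\ell_t=\Gamma_{tt}/(\Gamma_{tt}+\lambda)$ for the constant $\lambda>0$ that makes $\rho\mu(\ell_t)=1$. For Muon, put $k_t=1$. For NorMuon, put $\nu_t=\beta_2\nu_{t-1}+(1-\beta_2)\ell_t$ with $\nu_{-1}=0$, and let $k_t$ be the positive multiple of $\max\{\nu_t,\alpha\}^{-1/2}$ that satisfies $\rho\mu(k_t^2\ell_t)=1$. The multiplier is at most $1$, because $\max\{\nu_t,\alpha\}\le1$. With $c_{s,t}=\prod_{j=s}^{t-1}c_j$, define
\begin{equation}\label{eq:se}
u_{t+1}=c_t^2u_t+\eta_t^2k_t^2\ell_t+2\eta_t\sum_{s<t}\eta_s\,c_{s+1,t+1}\,k_sk_t\,\Omega_{st}.
\end{equation}
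By induction, each $u_t$ is positive and continuous.

\paragraph{The reference process.} Let $\Delta_t=\diag(u_t(b_i))$. For each type $X\in\{A,W,V\}$, take matrices $Z_t^X$ with $N(0,1/n)$ entries, all independent of each other and of $\Theta_0$. Starting from $\wt X_0=X_0$ and $\wt M_{-1}=0$, set
\[
\wt M_t=\beta_1\wt M_{t-1}+\Delta_tZ_t^X,\qquad\wt O_t=\Polar(\wt M_t),\qquad\wt X_{t+1}=c_t\wt X_t+\eta_t\diag(k_t(b_i))\,\wt O_t.
\]
Fix $T$. We call $\wt X_t$ and $Z_t^X$, $t\le T$, the reference matrices of type $X$. Their operator norms, and those of the true iterates $X_t$, have bounded moments of every order. The rows of $X_t$ and $\wt X_t$ are bounded deterministically.

\begin{lemma}\label{lem:ref}
(a) The following holds except with probability smaller than every power of $1/n$. For any two reference matrices $Y,Y'$, we have $|\ip{[Y]_i}{[Y']_j}|\le n^{-1/3}$ whenever $i\neq j$ or the types differ.

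(b) There are continuous functions $e_t,\zeta_t$ on $I$ such that, uniformly in $i$ and up to $o_P(1)$,
\[
|[\wt X_t]_i|^2=u_t(b_i),\qquad\ip{[\wt X_T]_i}{[\wt X_t]_i}=e_t(b_i),\qquad\ip{[\wt X_T]_i}{[Z_t^X]_i}=\zeta_t(b_i).
\]
\end{lemma}
\begin{proof}
Expand $\wt X_t=c_{0,t}X_0+\sum_{s<t}\eta_sc_{s+1,t}\diag(k_s(b_i))\wt O_s$. A row of $X_0$ is uniform on a sphere and independent of every other row that appears in these expansions. Its inner products with them are therefore conditionally subgaussian at scale $n^{-1/2}$.

Each remaining inner product in (a) is a function of the matrices $Z$. By Lemma~\ref{lem:lip}, it is $C$-Lipschitz on the event that all $Z_s^X$ and $\wt M_s$ have singular values in $[1/C,C]$. This event fails with exponentially small probability. The inner product has a symmetric law, since it changes sign when we negate row $i$ of every $Z_s^X$ of the type of $Y$. Gaussian concentration for a Lipschitz extension and a union bound give (a). For (b), apply Lemma~\ref{lem:gauss} to the pairs $(\wt M_s,\wt M_t)$ and $(\wt M_s,Z_t^X)$. The first pair has variances $(\Gamma_{ss},\Gamma_{tt},\Gamma_{st})$, which gives Eq.~\eqref{eq:se}.
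\end{proof}

\paragraph{The coupling.} We now build $Z_t=(Z_t^A,Z_t^W,Z_t^V)$ from the data, by induction on $t$. Given $\wt\Theta_t$, define the linear map
\[
\JJ_t:\br^{3mn}\to\br^{nB},\qquad\JJ_tY=B^{-1/2}\big(J_{\wt\Theta_t}(x_{t,j})\,\Delta_t^{-1}Y\big)_{j\le B},
\]
where $\Delta_t$ acts on each of the three blocks. Since $nB\ge3mn$ for large $n$, we can write $\JJ_t=U_t\Sigma_t^{1/2}$ with $\Sigma_t=\JJ_t^\top\JJ_t$ and $U_t^\top U_t=I_{3mn}$. With $\xi_t=(\xi_{t,j})_{j\le B}$, put
\begin{equation}\label{eq:Z}
Z_t=n^{-1/2}U_t^\top\xi_t,\qquad\text{and note that}\qquad N_t(\wt\Theta_t)=n^{-1/2}\Delta_t\JJ_t^\top\xi_t.
\end{equation}
Given $\Theta_0$, all inputs and $\xi_0,\dots,\xi_{t-1}$, the entries of $Z_t$ are independent $N(0,1/n)$. Hence the reference process has the required law and is independent of all inputs.

\begin{lemma}\label{lem:couple}
For every fixed $t$, we have $\EE\|\JJ_t-U_t\|_F^2=o(n^2)$, and $\|\Theta_t-\wt\Theta_t\|_F/\sqrt n$ is bounded and tends to zero in probability.
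\end{lemma}
\begin{proof}
We have $\|\JJ_t-U_t\|_F=\|\Sigma_t^{1/2}-I_{3mn}\|_F\le\|\Sigma_t-I_{3mn}\|_F$. Let $\overline\Sigma$ be the mean of $\Sigma_t$ over the inputs of batch $t$. While proving the first claim, we drop the tildes and the time index. The derivatives of $f_\Theta(x)$ in $a_i,w_i,v_i$ are
\begin{equation}\label{eq:jac}
h_i(x)I_n,\qquad\ip{v_i}x\,a_ix^\top,\qquad\ip{w_i}x\,a_ix^\top.
\end{equation}
Thus
\[
J\Delta^{-2}J^\top=\sum_i\frac{h_i^2}{u(b_i)^2}\,I_n+|x|^2A^\top\diag\Big(\frac{\ip{v_i}x^2+\ip{w_i}x^2}{u(b_i)^2}\Big)A,
\]
and its squared Frobenius norm has mean $O(n^3)$. The matrix $\Sigma$ is an average of $B$ conditionally independent matrices $\Delta^{-1}J^\top J\Delta^{-1}$ with this Frobenius norm. Hence $\EE\|\Sigma-\overline\Sigma\|_F^2=O(n^3/B)=o(n^2)$.

Put $d_i=\ip{w_i}{v_i}$. By Wick's formula, the $n\times n$ blocks of $\Delta\overline\Sigma\Delta$ are
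\begin{align*}
(a_i,a_j):&\quad\big(\ip{w_i}{w_j}\ip{v_i}{v_j}+\ip{w_i}{v_j}\ip{v_i}{w_j}+d_id_j\big)I_n,\\
(w_i,w_j):&\quad\ip{a_i}{a_j}\big(\ip{v_i}{v_j}I_n+v_iv_j^\top+v_jv_i^\top\big),\\
(w_i,v_j):&\quad\ip{a_i}{a_j}\big(\ip{v_i}{w_j}I_n+v_iw_j^\top+w_jv_i^\top\big),\\
(a_i,w_j):&\quad a_j\big(d_iv_j+\ip{w_i}{v_j}v_i+\ip{v_i}{v_j}w_i\big)^\top,
\end{align*}
together with their transposes and the blocks with $w$ and $v$ exchanged. We may work on the event of Lemma~\ref{lem:ref}(a). The rank-one terms have Frobenius norm $O(1)$ for $i=j$ and $O(n^{-1/3})$ otherwise, so their squares sum to $O(n^{4/3})$. Each Gram matrix has squared Frobenius norm of mean $O(n)$. Therefore the squared coefficients of $I_n$, summed over $i\neq j$, have mean at most $Cn^{-2/3}\cdot n+Cn^2\cdot n^{-4/3}=o(n)$. For $i=j$, Lemma~\ref{lem:ref} shows that the coefficient of $I_n$ is $u(b_i)^2+o_P(1)$ when the types agree and $o(1)$ otherwise. These coefficients are bounded. Since $\|I_n\|_F^2=n$, we obtain $\EE\|\overline\Sigma-I_{3mn}\|_F^2=o(n^2)$, which proves the first claim.

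We prove the second claim by induction on $t$. By Eq.~\eqref{eq:Z} and the first claim, $\EE\|N_t(\wt\Theta_t)-\Delta_tZ_t\|_F^2=o(n)$. Since all rows are bounded, Eq.~\eqref{eq:jac} gives
\[
\EE\big[\|N_t(\Theta_t)-N_t(\wt\Theta_t)\|_F^2\,\big|\,\Theta_t,\wt\Theta_t\big]=\tfrac1n\EE_x\|J_{\Theta_t}(x)-J_{\wt\Theta_t}(x)\|_F^2\le C\|\Theta_t-\wt\Theta_t\|_F^2.
\]
If the claim holds up to time $t$, Assumption~\ref{ass:noise} now yields $\|M_s+\wt M_s\|_F=o_P(\sqrt n)$ for $s\le t$. Lemma~\ref{lem:lip} gives $\|O_s+\wt O_s\|_F=o_P(\sqrt n)$. For NorMuon, it follows that $\frac1m\sum_i|\nu_{t,i}-\nu_t(b_i)|^2\to0$ in probability. The map $\nu\mapsto\max\{\nu,\alpha\}^{-1/2}$ is bounded and Lipschitz, so the ratio of norms in Eq.~\eqref{eq:normuon} converges to the multiplier in $k_t$. For both methods we conclude that $\|D_t+\diag(k_t(b_i))\wt O_t\|_F=o_P(\sqrt n)$, which gives the claim at time $t+1$. Finally, $X_t-\wt X_t$ is a fixed linear combination of updates, so its operator norm is bounded.
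\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:limit}.} The convergence follows from Lemmas~\ref{lem:ref}(b) and~\ref{lem:couple} and the boundedness of the rows. In case (S), we have $\Gamma_{tt}=u_t^2$, and $\Omega_{st}=0$ for $s<t$. Eq.~\eqref{eq:se} then gives $\rho\mu(u_t)=z_t$ and
\begin{equation}\label{eq:S}
q_{t+1}=(1-\gamma_t)q_t+\gamma_t\,\rho\,k_t^2\ell_t.
\end{equation}
For Muon this is Eq.~\eqref{eq:muon-rec}.\hfill$\square$

\subsection{Proof of Theorems~\ref{thm:muon} and~\ref{thm:normuon}}
We first record a lower bound on leverage. The ratio $\ell_t/\Gamma_{tt}$ decreases in $\Gamma_{tt}$, and $\max\ell_t\ge1/\rho$. Therefore
\begin{equation}\label{eq:floor}
\frac{\max u_s}{\min u_s}\le K'\ \text{ for all }s\le t\quad\Longrightarrow\quad\ell_t\ge\frac1{\rho K'^2}.
\end{equation}
The next lemma compares two neurons.

\begin{lemma}\label{lem:compare}
Let $F_t:(0,\infty)\to(0,\infty)$ be nondecreasing, and let $\gamma_t\in[0,1)$ and $\delta\in[0,1]$. Let $x_t$ and $y_t$ follow the map $u\mapsto(1-\gamma_t)u+\gamma_tF_t(u)$, with $0<x_0<y_0$. Put $r_t=x_t/y_t$ and $\pi_t=\gamma_tF_t(y_t)/y_{t+1}\in[0,1)$. Then $r_t<1$ and
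\begin{equation}\label{eq:prod}
y_t\prod_{s<t}(1-\pi_s)=y_0\prod_{s<t}(1-\gamma_s).
\end{equation}
\begin{enumerate}
\item[(a)] Let $\ell(u)=u^2/(u^2+\lambda)$ with $\lambda>0$. If $F_t/\ell$ is nondecreasing and $\ell(y_t)\le\frac{1-\delta}2$, then $r_{t+1}^{-1}-1\ge(1+\delta\pi_t)(r_t^{-1}-1)$.
\item[(b)] If $\frac{d\log F_t}{d\log u}\le1-\delta$ on $[x_t,y_t]$, then $\log r_{t+1}^{-1}\le(1-\delta\pi_t)\log r_t^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map is strictly increasing, so $r_t<1$. By definition, $y_{t+1}(1-\pi_t)=(1-\gamma_t)y_t$ and
\[
r_{t+1}=(1-\pi_t)r_t+\pi_tF_t(x_t)/F_t(y_t).
\]
For (a), write $r=r_t$ and $l=\ell(y_t)$. Then
\[
\frac{F_t(x_t)}{F_t(y_t)}\le\frac{\ell(x_t)}{\ell(y_t)}=\frac{r^2}{1-l(1-r^2)}=r-r(1-r)\frac{1-l(1+r)}{1-l(1-r^2)}\le r-\delta r(1-r).
\]
Hence $r_{t+1}\le r(1-\delta\pi_t(1-r))$, and so $r_{t+1}^{-1}\ge r^{-1}(1+\delta\pi_t(1-r))$. Subtracting $1$ proves (a). For (b), we have $F_t(x_t)/F_t(y_t)\ge r_t^{1-\delta}$, and the claim follows from the concavity of the logarithm.
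\end{proof}

To treat momentum, we first freeze the population. Fix a positive continuous function $\hat u$ on $I$, and let $\ell(u)=u^2/(u^2+\lambda)$ with $\rho\mu(\ell(\hat u))=1$. For $r\in[0,1]$, let $\Omega^r(u)=\Omega(u^2,u^2,ru^2)$, where $P$ is the law of $(\hat u^2,\hat u^2,r\hat u^2)$. Then $\Omega^1=\ell$ and $\Omega^0=0$. Define
\[
H(u)=\ell(u)+2\sum_{j\ge1}\Omega^{\beta_1^j}(u).
\]

\begin{lemma}\label{lem:fkg}
For all $u>0$, we have $\ell\le H\le K_0\ell$ and $2(1-\ell)\le\frac{d\log H}{d\log u}\le2$. In particular, $H$ and $H/\ell$ are nondecreasing.
\end{lemma}
\begin{proof}
The first claim follows from Eq.~\eqref{eq:corr}. It suffices to prove the second for each $\Omega^r$ with $r>0$. Here $g'$ is the same function as $g$, and the kernel $\psi$ is
\[
\psi_r(\omega,\omega')=\frac{g(\omega)g(\omega')}{1-r^2\Xi(\omega,\omega')},\qquad\Xi(\omega,\omega')=\rho\,\mu\big(L_{\hat u^2}(\omega)L_{\hat u^2}(\omega')\big)\in(0,1).
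\]
Let $\EE_r$ be the expectation under the density on $(0,\infty)^2$ proportional to $\psi_r/[(1+u^2g(\omega))(1+u^2g(\omega'))]$. Put $Y=L_{u^2}(\omega)+L_{u^2}(\omega')\ge0$. Differentiating under the integral gives
\[
\frac{d\log\Omega^r}{d\log u}=2-2\,\EE_r[Y].
\]
Since $\Omega^1=\ell$, we have $\EE_1[Y]=\ell(u)$. It remains to show that $\EE_r[Y]\le\EE_1[Y]$.

We use the FKG inequality in the following form~\citep{KR}. Suppose that a density $\varphi$ on $(0,\infty)^2$ satisfies $\det[\varphi(\omega_i,\omega_j')]_{i,j=1}^2\ge0$ whenever $\omega_1<\omega_2$ and $\omega_1'<\omega_2'$. Then any two bounded, coordinatewise nondecreasing functions have nonnegative covariance.

By Lemma~\ref{lem:gauss}, $\psi_1$ is a limit of kernels $\frac1n\sum_k(s_k+\omega^2)^{-1}(s_k+\omega'^2)^{-1}$ with $0<s_1\le\dots\le s_n$. These kernels satisfy the determinant condition by the Cauchy--Binet formula, because
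\[
\frac1{(s_k+\omega_1^2)(s_l+\omega_2^2)}-\frac1{(s_l+\omega_1^2)(s_k+\omega_2^2)}\ge0\qquad\text{for $k<l$ and $\omega_1<\omega_2$}.
\]
The condition is preserved by limits and by positive factors that depend on one variable. So it holds for the density of $\EE_1$. Both $Y$ and $\Xi$ decrease in each variable. The ratio $\psi_r/\psi_1=(1-\Xi)/(1-r^2\Xi)$ is nonincreasing in $\Xi$, and hence nondecreasing in each variable. The FKG inequality gives
\[
\EE_r[Y]=\frac{\EE_1[Y\psi_r/\psi_1]}{\EE_1[\psi_r/\psi_1]}\le\EE_1[Y].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:slow}
In case (M), let $\bar\ell_t,H_t$ be the functions $\ell,H$ associated with $\hat u=u_t$. Put $F_t=H_t$ for Muon and $F_t=H_t/(\rho\bar\ell_t)$ for NorMuon. Define $\bar u_0(b)=b$ and $\bar u_{t+1}=(1-\gamma)\bar u_t+\gamma F_t(\bar u_t)$. For fixed $\tau$, we have $\max_{t\le\tau/\gamma}\max_I|u_t-\bar u_t|\to0$ as $\gamma\to0$. For NorMuon, we also have $\max\bar u_t/\min\bar u_t\le K_1$ for all $t$.
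\end{lemma}
\begin{proof}
The last claim holds because $1/\rho\le F_t\le K_0/\rho$ by Lemma~\ref{lem:fkg}. In the rest of the proof, constants do not depend on $\gamma$, and error terms are uniform in $b$ and $t\le\tau/\gamma$. Eq.~\eqref{eq:se} reads
\[
u_{t+1}=(1-\gamma)u_t+\gamma\widehat F_t,\qquad\widehat F_t=k_t^2\ell_t+2\sum_{j=1}^t(1-\gamma)^{j/2}k_{t-j}k_t\Omega_{t-j,t}\ge0.
\]
Thus $u_{t+1}\ge(1-\gamma)u_t$, which gives $\Gamma_{tt}\ge(1-\gamma)^{2j}\Gamma_{t-j,t-j}$. We also have $\Gamma_{t-j,t}=\beta_1^j\Gamma_{t-j,t-j}$ and $k_t^2\ell_t\le1/(1-\beta_2)$. By Eq.~\eqref{eq:corr}, the $j$-th term of the sum is at most $C(\beta_1/\sqrt{1-\gamma})^j$. Hence $\widehat F_t\le C$ for small $\gamma$. It follows that $u_t$ stays in a fixed compact subset of $(0,\infty)$, as does $\bar u_t$, and that $|u_{t+1}-u_t|\le C\gamma$.

For fixed $j\ge0$ and $t\ge\gamma^{-1/2}$, we deduce that
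\[
(1-\beta_1^2)\,(\Gamma_{t-j,t-j},\Gamma_{tt},\Gamma_{t-j,t})=u_t^2\,(1,1,\beta_1^j)+o(1).
\]
The function $\Omega$ is scale invariant, and it is uniformly continuous when its arguments and the support of $P$ lie in a fixed compact set. Hence $\Omega_{t-j,t}=\Omega^{\beta_1^j}(u_t)+o(1)$ and $\ell_{t-j}=\bar\ell_t(u_t)+o(1)$.

For NorMuon, suppose for now that $\max u_s/\min u_s\le2K_1$ for all $s\le t$. Eq.~\eqref{eq:floor} and the choice of $\alpha$ give $\nu_s\ge\alpha$ for $s\le t$. Since $\nu_{t-j}=\bar\ell_t(u_t)+o(1)$, we obtain $k_{t-j}^2=1/(\rho\bar\ell_t(u_t))+o(1)$.

For both methods, the geometric bound on the terms now gives $\widehat F_t=F_t(u_t)+o(1)$. The first $\gamma^{-1/2}$ steps contribute $O(\sqrt\gamma)$ to $u_t-\bar u_t$. By Lemma~\ref{lem:fkg}, the functions $F_t$ are uniformly Lipschitz on compact subsets of $(0,\infty)$. The discrete Gronwall inequality gives $u_{t+1}-\bar u_{t+1}=o(1)$. For NorMuon, this implies $\max u_{t+1}/\min u_{t+1}\le K_1+o(1)$, so the supposition holds at all times by induction.
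\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:muon}.} (a) By Eq.~\eqref{eq:muon-rec}, $q_t$ and $\ell_t$ are increasing on $I$. Let $x_t=q_t(b)$ and $y_t=q_t(b')$, and let $\delta$ be as in part (b). Markov's inequality gives
\[
\ell_t(b')\le\frac1{\rho\mu([b',b_+])}=\frac{1-\delta}2,\qquad y_t\le\frac1{\mu([b',b_+])}.
\]
If $\sum_t\pi_t=\infty$, then $r_t\to0$ by Lemma~\ref{lem:compare}(a). If $\sum_t\pi_t<\infty$, then $\prod_t(1-\pi_t)>0$, and $y_t\to0$ by Eq.~\eqref{eq:prod}. In both cases $x_t=r_ty_t\to0$.

(b) The function $\bar u_t$ is increasing on $I$. Let $x_t=\bar u_t(b)$ and $y_t=\bar u_t(b')$. Lemma~\ref{lem:slow} gives $\rho\mu(\bar\ell_t(\bar u_t))=1+o(1)$, so $\bar\ell_t(y_t)\le\frac{1-\delta}2+o(1)$. By Lemma~\ref{lem:fkg}, we may apply Lemma~\ref{lem:compare}(a) with $\delta-o(1)$. Since $\pi_t=O(\gamma)$ and $T\le\tau/\gamma$, Eq.~\eqref{eq:prod} gives
\[
\frac{y_T}{x_T}\ge(1-o(1))\,\frac{b'-b}b\prod_{t<T}(1-\pi_t)^{-\delta}=(1-o(1))\,\frac{b'-b}b\Big(\frac{y_T\,e^\tau}{y_0}\Big)^\delta.
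\]
Thus $x_T\le(1+o(1))\frac b{b'-b}\,y_0^\delta\,y_T^{1-\delta}e^{-\delta\tau}$. We have $y_t\le\max\{b_+,K_0\}$ because $F_t\le K_0$. We also have $\mu(u_t)\ge\min\{b_-,1/\rho\}$ because $\widehat F_t\ge\ell_t$. This proves (b).

For sharpness, let $x_t=q_t(b_-)\le1$ and $y_t=q_t(b_+)$. We have $\ell_t(b_+)\ge1/\rho$. As long as $r_t\ge1/K$, it follows that
\[
\frac{\ell_t(b_-)}{1-\ell_t(b_-)}=r_t^2\,\frac{\ell_t(b_+)}{1-\ell_t(b_+)}\ge\frac1{K^2(\rho-1)}>1.
\]
By Eq.~\eqref{eq:intro}, Lemma~\ref{lem:compare}(b) applies with a fixed $\delta>0$. Hence $r_t$ never decreases from $r_0=1/K$. It follows that $y_{t+1}\le K$ and $\pi_t\ge\gamma_t/K$. Therefore $r_t\to1$.\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:normuon}.} (a) Suppose that $\max q_s/\min q_s\le K$ for $s\le t$. Then $\nu_t=\ell_t\ge\alpha$ by Eq.~\eqref{eq:floor}, so $k_t^2\ell_t=1/\rho$. Eq.~\eqref{eq:S} becomes $q_{t+1}=(1-\gamma_t)q_t+\gamma_t$. This preserves the supposition and proves the formula.

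(b) The bound $K(\tau)\le K_1$ follows from Lemma~\ref{lem:slow}. By Lemma~\ref{lem:fkg} and Eq.~\eqref{eq:intro}, we have $0\le\frac{d\log F_t}{d\log u}\le2\bar\ell_t$. Thus $\bar u_t$ is increasing on $I$. Let $x_t=\bar u_t(b_-)$ and $y_t=\bar u_t(b_+)$, so that $\bar\ell_t(x_t)\le1/\rho+o(1)$. As long as $r_t\ge1/K$,
\[
\frac{\bar\ell_t(y_t)}{1-\bar\ell_t(y_t)}\le\frac{K^2}{\rho-1}+o(1).
\]
If $K^2<\rho-1$ and $\gamma$ is small, Lemma~\ref{lem:compare}(b) therefore applies at every step, with $\delta>0$ depending only on $K$ and $\rho$. Since $F_t\ge1/\rho$ and $y_t\le\max\{b_+,K_0/\rho\}$, we have $\pi_t\ge\gamma/\max\{\rho b_+,K_0\}$. Hence $\log K(\tau)\le\exp(-\delta\tau/\max\{\rho b_+,K_0\})\log K$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:loss}}
For functions of $x$, the symbols $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2$ of the standard Gaussian law, and $f^\circ=f-\EE_xf$. The norm of a trilinear form is its maximum over unit vectors.

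\paragraph{Verifying Assumption~\ref{ass:noise}.} After division by $\theta\sqrt{n/B}$, the minibatch gradient is $-N_t(\Theta_t)+E_t$, where
\[
E_t=\frac1{\sqrt{nB}}\sum_jJ_{\Theta_t}(x_{t,j})^\top\big(\theta f_{\Theta_t}(x_{t,j})-f^\star(x_{t,j})\big).
\]
We condition on the teacher and $\Theta_t$, and we may assume that $\|A_t\|_\op\le C$. Let $\Phi:\br^n\to\br^n$ be a polynomial of degree at most two. All moments of a Gaussian polynomial of bounded degree are comparable. Hence Eq.~\eqref{eq:jac} and H\"older's inequality give
\[
\EE_x\|J^\top\Phi\|_F^2=\EE_x\sum_i\Big(h_i^2|\Phi|^2+|x|^2\ip{a_i}\Phi^2\big(\ip{v_i}x^2+\ip{w_i}x^2\big)\Big)\le Cn\|\Phi\|^2.
\]
We have $\|f_{\Theta_t}\|^2\le\|A_t\|_\op^2\sum_i\EE_xh_i^2\le Cn$. So the part of $E_t$ that contains $\theta$ has second moment at most $C\theta^2Bn=o(n)$. The teacher part has variance at most $C\|f^\star\|^2=O_P(\kappa^2n^3)$, which is $o_P(n)$ because $B\ge n^2$. Its mean is $-\sqrt{B/n}$ times the gradient of
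\[
\ip{f^\star}{f_\Theta}=\kappa\sum_i\big(Q^\star(a_i,w_i,v_i)+Q^\star(a_i,v_i,w_i)\big),\qquad Q^\star(a,w,v)=\sum_ka_k\,w^\top Q_k^\star v.
\]
A net argument shows that the form $Q^\star$ has norm $O_P(\sqrt n)$. Every row of this gradient therefore has norm $O_P(\kappa\sqrt n)$, and the squared norm of the mean is $O_P(\kappa^2Bn)=o_P(n)$. This verifies the assumption.

\paragraph{Computing the gain.} Write $f=f_{\Theta_T}$ and $\wt f=f_{\wt\Theta_T}$. Optimizing over $s$ gives $\mathrm{Gain}_T=(\EE\ip f{f^\star})^2/\EE\|f\|^2$. For any $\Theta$ and $\Theta'$, Wick's formula gives
\begin{equation}\label{eq:wick}
\ip{f_\Theta^\circ}{f_{\Theta'}}=\sum_{i,j}\ip{a_i}{a_j'}\big(\ip{w_i}{w_j'}\ip{v_i}{v_j'}+\ip{w_i}{v_j'}\ip{v_i}{w_j'}\big).
\end{equation}
Suppose that the six matrices are reference matrices of the corresponding types, possibly with bounded row factors. Then only the terms $\ip{a_i}{a_i'}\ip{w_i}{w_i'}\ip{v_i}{v_i'}$ matter. Indeed, every other term has a factor of size $O(n^{-1/3})$ by Lemma~\ref{lem:ref}(a). The Cauchy--Schwarz inequality for the other two factors bounds their expected total by $O(n^{2/3})$.

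We start with the denominator. The mean of $\wt f$ is $\wt A^\top\wt d$, where $\wt d_i=\ip{\wt w_i}{\wt v_i}$, and $|\wt d|^2=O(n^{1/3})$ on the event of Lemma~\ref{lem:ref}(a). By Eq.~\eqref{eq:wick}, $\EE\|\wt f\|^2=m\,\mu(u_T^3)+o(n)$. Next write $f-\wt f=A^\top(h-\wt h)+(A-\wt A)^\top\wt h$. The covariance of $\wt h$ has operator norm at most $C\|\wt W\|_\op^2$, since $\operatorname{Var}\ip z{\wt h}\le2\|\wt W^\top\diag(z)\wt V\|_F^2$ for $z\in\br^m$. Thus
\[
\|f-\wt f\|\le C(\|A\|_\op+\|\wt W\|_\op)\|\Theta_T-\wt\Theta_T\|_F+\|A-\wt A\|_\op|\wt d|.
\]
Lemma~\ref{lem:couple} gives $\EE\|f-\wt f\|^2=o(n)$, and so
\begin{equation}\label{eq:den}
\EE\|f\|^2=m\,\mu(u_T^3)+o(n).
\end{equation}

We turn to the numerator. Put $\varphi(x)=xx^\top-I_n$. Given the inputs, the matrices
\[
Q_k^\star-\kappa\sum_{t<T}\sum_j(\xi_{t,j})_k\,\varphi(x_{t,j})
\]
are centered, jointly Gaussian with the training labels, and uncorrelated with them. They are therefore conditionally independent of $f$. We have $\ip f{f^\star}=\kappa\sum_k\ip{Q_k^\star}{\EE_x[f_k\varphi]}$. Since $f_k$ is a quadratic form, $\ip{\varphi(x')}{\EE_x[f_k\varphi]}=2f_k^\circ(x')$ for every $x'$. It follows that
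\begin{equation}\label{eq:stein}
\EE\ip f{f^\star}=2\kappa^2\sqrt{nB}\sum_{t<T}\EE\Lambda_t(\Theta_T),\qquad\Lambda_t(\Theta)=\frac1{\sqrt{nB}}\sum_j\ip{\xi_{t,j}}{f_\Theta^\circ(x_{t,j})}.
\end{equation}

We may replace $\Theta_T$ by $\wt\Theta_T$ here. Indeed, $\Lambda_t(\Theta)=\sum_i\mathcal S(a_i,w_i,v_i)$ for a trilinear form $\mathcal S$. Given the inputs, its value at unit vectors is a centered Gaussian with variance at most $2(1+Y)/n$, where $Y=\max_{|w|=1}\frac1B\sum_j\ip w{x_{t,j}}^4$. Chevet's inequality for the $\ell_2\to\ell_4$ norm and Gaussian concentration give $\EE Y\le C(1+n^2/B)\le C$. A net argument then gives $\EE\|\mathcal S\|^2\le C$. By Lemma~\ref{lem:couple},
\[
\EE|\Lambda_t(\Theta_T)-\Lambda_t(\wt\Theta_T)|\le C\sqrt m\;\EE\big[\|\mathcal S\|\,\|\Theta_T-\wt\Theta_T\|_F\big]=o(n).
\]

Let $\mathbf f=B^{-1/2}(\wt f^\circ(x_{t,j}))_{j\le B}$, so that $\Lambda_t(\wt\Theta_T)=n^{-1/2}\ip{\xi_t}{\mathbf f}$. The reference process is independent of the inputs, so $\EE|\mathbf f|^2=O(n)$. Condition on $\Theta_0$, the inputs, $\xi_0,\dots,\xi_{t-1}$ and $Z_t,\dots,Z_{T-1}$. This determines $\mathbf f$ and $U_t$. The matrices $Z_{t+1},\dots,Z_{T-1}$ are independent of $\Theta_0$, the inputs and $\xi_0,\dots,\xi_t$. By Eq.~\eqref{eq:Z}, the conditional mean of $\xi_t$ is therefore $\sqrt n\,U_tZ_t$. Lemma~\ref{lem:couple} gives $\EE|(\JJ_t-U_t)Z_t|^2=o(n)$. Hence
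\[
\EE\Lambda_t(\wt\Theta_T)=\EE\ip{U_tZ_t}{\mathbf f}=\EE\ip{\JJ_tZ_t}{\mathbf f}+o(n)=\EE\big\langle J_{\wt\Theta_t}(\cdot)\,\Delta_t^{-1}Z_t,\ \wt f^\circ\big\rangle+o(n),
\]
where the last step averages over the inputs. The function $J_{\wt\Theta_t}(\cdot)\Delta_t^{-1}Z_t$ is a sum of three networks. Each is obtained from $\wt\Theta_t$ by replacing one matrix $\wt X_t$ by $\Delta_t^{-1}Z_t^X$. By Eq.~\eqref{eq:wick} and Lemma~\ref{lem:ref}(b), the last display equals $3m\,\mu(e_t^2\zeta_t/u_t)+o(n)$. Combining this with Eqs.~\eqref{eq:den} and~\eqref{eq:stein} gives
\begin{equation}\label{eq:gain}
\GG_T=\frac{3\rho\,S_T^2}{\mu(u_T^3)},\qquad S_T=\sum_{t<T}\mu\Big(\frac{e_t^2\,\zeta_t}{u_t}\Big).
\end{equation}

\paragraph{Proof of Eq.~\eqref{eq:width-bound}.} The vectors $[\wt X_t]_i/\sqrt{u_t(b_i)},[Z_t^X]_i,\dots,[Z_{T-1}^X]_i$ are asymptotically orthonormal. Bessel's inequality for $[\wt X_T]_i$ gives
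\[
\frac{e_t^2}{u_t}\le p_t:=u_T-\sum_{s=t}^{T-1}\zeta_s^2\quad\text{on }I.
\]
We have $0\le p_0\le\dots\le p_T=u_T$ and $\zeta_t^2=p_{t+1}-p_t$. Therefore
\[
\Big(\sum_{t<T}p_t|\zeta_t|\Big)^2\le T\sum_{t<T}p_t^2(p_{t+1}-p_t)\le T\int_0^{u_T}p^2\,dp=\frac{Tu_T^3}3.
\]
Thus $S_T^2\le\frac T3\mu(u_T^{3/2})^2$, and Eq.~\eqref{eq:gain} gives $\GG_T\le T\WW_T$. Jensen's inequality gives $\WW_T\le\rho$.

\paragraph{Proof of (a) and (b).} Apply the Cauchy--Schwarz inequality on $[b_\star,b_+]$, which has measure $2/\rho$. This gives
\begin{equation}\label{eq:split}
\sqrt{\WW_T}\le\sqrt2+\frac{\rho\,\mu(q_T^{3/2}\mathbf 1_{b<b_\star})}{\sqrt{\rho\,\mu(q_T^3)}}.
\end{equation}
We have $\mu(q_T^3)\ge1$. In case (S), Eq.~\eqref{eq:muon-rec} gives $q_T\le\max\{K,\rho\}$. In case (M), the proof of Theorem~\ref{thm:muon}(b) bounds $\limsup_{\gamma\to0}\max_Iq_T$ independently of $\tau$. Theorem~\ref{thm:muon} and the reverse Fatou lemma show that the last term of Eq.~\eqref{eq:split} vanishes in the limit. This proves (a), except in case (S) with $\sum_t\gamma_t<\infty$.

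In case (S), the expansion in the proof of Lemma~\ref{lem:ref} gives
\begin{equation}\label{eq:explicit}
e_t=c_{t,T}\,u_t,\qquad\zeta_t=\eta_t\,c_{t+1,T}\,k_t\chi_t,\qquad\chi_t=\chi(u_t^2,u_t)\in[0,1].
\end{equation}
For Muon, it follows that $\zeta_t^2\le\gamma_tz_{t+1}c_{t+1,T}^2\le\gamma_tz_T$. We also have $e_t^2/u_t\le u_T\le\max\{K,\rho\}z_T/\rho$ and $\mu(u_T^3)\ge(z_T/\rho)^3$. So Eq.~\eqref{eq:gain} gives $\GG_T\le3\rho^2\max\{K,\rho\}^2(\sum_{t<T}\sqrt{\gamma_t})^2$. If $\sum_t\gamma_t<\infty$, the Cauchy--Schwarz inequality on the tail of this sum gives $\GG_T=o(T)$. This completes (a).

For (b), Markov's inequality gives $\ell_t(b_\star)\le\frac12$ for all $t$. Lemma~\ref{lem:compare}(a) with $\delta=0$ shows that $q_T(b)\le(b/b_\star)\,q_T(b_\star)$ for $b<b_\star$. Moreover, $\rho\mu(q_T^3)\ge2q_T(b_\star)^3$. Eq.~\eqref{eq:split} gives $\sqrt{\WW_T}\le\sqrt2+\iota/\sqrt2$.

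\paragraph{Proof of (c).} This schedule has $z_t=z_0(t+1)^{1/3}$ and $\prod_{s<t}(1-\gamma_s)=z_0/z_t\to0$. By Theorem~\ref{thm:normuon}(a), $q_t\to1$ uniformly. Hence $u_t=(1+o(1))z_t/\rho$ and $k_t\to1$ uniformly. By continuity and scale invariance, $\chi_t$ converges uniformly to the value of $\chi$ for $M=M'=Z$, where $Z$ has independent $N(0,1/n)$ entries. The quantity $\ip{\Polar(Z)}Z$ is the sum of the singular values of $Z$. By Lemma~\ref{lem:gauss}, this value of $\chi$ is therefore $\bar\sigma/\rho$, where $\bar\sigma$ is the limiting mean singular value of $Z$.

We have $z_t\eta_t\to z_0^{3/2}/\sqrt3$. Eqs.~\eqref{eq:gain} and~\eqref{eq:explicit} give
\[
S_T=(1+o(1))\frac{\bar\sigma z_0^{3/2}\,T}{\sqrt3\,\rho^2},\qquad\mu(u_T^3)=(1+o(1))\frac{z_0^3\,T}{\rho^3},\qquad\frac{\GG_T}T\to\bar\sigma^2.
\]
Finally, let $\sigma$ follow the limiting distribution of the singular values of $Z$. Then $\EE\sigma^2=\rho$, $\EE\sigma^4=\rho^2+\rho$ and $\sigma\ge\sqrt\rho-1$. Therefore
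\[
\rho-\bar\sigma^2=\operatorname{Var}\sigma\le\EE(\sigma-\sqrt\rho)^2=\EE\frac{(\sigma^2-\rho)^2}{(\sigma+\sqrt\rho)^2}\le\frac\rho{(2\sqrt\rho-1)^2}<1.
\]
This completes the proof.\hfill$\square$

\end{document}
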